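\documentclass[11pt, reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.5cm]{geometry}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pro}{\mathbb P}
\newcommand{\SSS}{\mathbb S}
\newcommand{\cG}{\mathcal G}
\newcommand{\cM}{\mathcal M}
\newcommand{\cR}{\mathcal R}
\newcommand{\eps}{\varepsilon}
\newcommand{\dint}{\,\textup{d}}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\KL}{KL}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\begin{document}

\title[The AGM inequality for log-concave random matrices]{Sharp large deviations in the Arithmetic-Geometric Mean Inequality for log-concave random matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

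\begin{abstract}
Applied to singular values, the arithmetic-geometric mean inequality bounds $|\det X|^{1/n}$ by a normalized Schatten norm of a real $n\times n$ matrix $X$. We study its reversal when $X$ has an isotropic log-concave distribution, without any independence or rotation invariance. If $X$ and $-X$ have the same law, then $|\det X|^{1/n}$ concentrates at a number $g$ given explicitly by the isotropic constants of the vectors $Xv$, and
$\Pro[|\det X|^{1/n}\le\theta g]=\theta^n(1+o(1))$ for every $\theta\in(0,1)$, uniformly over all such distributions. Without the symmetry assumption this formula holds for $\theta$ below an absolute constant. For the ratio of the two means we obtain exact asymptotics in an explicit range, and for Schatten exponents $1\le p\le2$ a matrix version of the Gluskin--Milman inequality with the optimal exponent.
\end{abstract}

\maketitle

\section{Introduction and Main Results}

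Let $A$ be a real $n\times n$ matrix with singular values $s_1,\dots,s_n$, and let $p\in[1,\infty)$. The arithmetic-geometric mean (AGM) inequality for these numbers reads
\begin{equation}\label{eq:AGM}
\cG(A):=|\det A|^{1/n}\ \le\ \cM_p(A):=\Big(\frac1n\sum_{i=1}^n s_i^p\Big)^{1/p}.
\end{equation}
Diagonal matrices give the usual inequality for vectors. Gluskin and Milman \cite{GM} found that the latter is typically an equivalence: for $p=2$ and a uniform point on the Euclidean sphere, the ratio of its two sides falls below $\theta$ with probability at most $(1.6\sqrt\theta)^n$. Aldaz \cite{Aldaz} located the value at which the ratio concentrates. On $\ell_p^n$-balls, Kabluchko, Prochno and Vysotsky \cite{KPV} proved a central limit theorem and a large deviation principle, which Kaufmann and Th\"ale \cite{KT} refined to asymptotics of Bahadur--Ranga Rao type. These limit theorems rest on a representation of the random point by independent variables. A general convex body has no such representation, and the large deviation theory of convex bodies has mostly been developed one family at a time, see \cite{Prochno}.

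Our aim is to show that for matrices the sharp lower tail of the geometric mean has one and the same form for \emph{all} origin-symmetric convex bodies in isotropic position. We also identify the typical value of the geometric mean in terms of a classical parameter of convex geometry.

We identify $\R^{n\times n}$ with $\R^N$, $N=n^2$, and write $|\cdot|$ for the Euclidean (Hilbert--Schmidt) norm. Throughout, $X$ is a random matrix with an upper semicontinuous log-concave density $\rho$, and $X$ is \emph{isotropic}, that is, its entries are centred, uncorrelated and of variance one. We call $X$ \emph{even} if $-X$ has the same law. For $v\in\SSS^{n-1}$ the vector $Xv$ is isotropic and log-concave in $\R^n$, with density
$$f_v(y)=\int_{H_v}\rho(Z+yv^T)\dint Z,\qquad H_v:=\{Z\in\R^{n\times n}:Zv=0\}.$$
The number $L_v:=f_v(0)^{1/n}$ is its isotropic constant. Writing $\textup dv$ for the surface measure on $\SSS^{n-1}$ and $\sigma$ for the uniform probability measure, we put
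\begin{equation}\label{eq:g}
\kappa:=\int_{\SSS^{n-1}}L_v^n\dint v,\qquad g:=\kappa^{-1/n}=(1+o(1))\sqrt{\frac n{2\pi e}}\,\Big(\int_{\SSS^{n-1}}L_v^n\dint\sigma(v)\Big)^{-1/n}.
\end{equation}
The letters $c,C$ denote positive absolute constants that may change from line to line, and constants implied by $O(\cdot)$ are absolute as well. Our main result is the following.

\begin{thm}\label{thm:main}
There are absolute constants $c,C,\gamma>0$ such that the following holds for all $n\ge C$ and every isotropic log-concave random $n\times n$ matrix $X$.
\begin{enumerate}
\item[i)] If $X$ is even and $0<\theta\le1-n^{-\gamma}$, then
\begin{equation}\label{eq:main}
\Pro\big[\cG(X)\le\theta g\big]=\theta^n\,\big(1+O(e^{-\sqrt n})\big).
\end{equation}
\item[ii)] If $X$ is even and $1+n^{-\gamma}\le\theta\le2$, then $\Pro[\cG(X)\ge\theta g]\le2\exp(-c(\theta-1)^Cn)$.
\item[iii)] Without evenness, \eqref{eq:main} holds for $0<\theta\le c$.
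\end{enumerate}
\end{thm}

Thus, for even $X$, the single number $\kappa$ determines the typical value, the rate function of the lower tail and its prefactor. Since $\cM_2(X)/\sqrt n\to1$ in probability, the typical ratio of the two sides of \eqref{eq:AGM} for $p=2$ is $g/\sqrt n$. By \eqref{eq:g}, this is $(2\pi e)^{-1/2}$ divided by a mean of isotropic constants.

Next we turn to the ratio $\cR_n:=\cG(X)/\cM_p(X)$. Define a random singular matrix $X_0$ by
\begin{equation}\label{eq:X0}
\E\varphi(X_0)=\frac1\kappa\int_{\SSS^{n-1}}\int_{H_v}\varphi(Z)\rho(Z)\dint Z\dint v
\end{equation}
for measurable $\varphi\ge0$, and set
$$\kappa_p:=\kappa\,\E\cM_p(X_0)^n,\qquad M_\pm:=\big(\E(1+\cM_p(X))^{\pm4n}\big)^{\pm1/(4n)},\qquad\theta_p:=\frac{g\,M_-}{M_+^2}.$$

\begin{thm}\label{thm:ratio}
In the setting of Theorem \ref{thm:main}, let $1\le p<\infty$. Then
\begin{equation}\label{eq:ratio}
\Pro[\cR_n\le\theta]=\kappa_p\,\theta^n\,\big(1+O(e^{-\sqrt n})\big)
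\end{equation}
for $0<\theta\le c\,\theta_p$, and for $0<\theta\le(1-n^{-\gamma})\theta_p$ if $X$ is even. Moreover:
\begin{enumerate}
\item[i)] If $p\le2$, then $\theta_p\ge c$, and $(c\theta)^n\le\Pro[\cR_n\le\theta]\le(C\theta)^n$ for all $\theta\in(0,1]$.
\item[ii)] Along any sequence of even $X$ with $n\to\infty$ and $M_+/M_-\to1$, we have $\cR_n/\theta_p\to1$ in probability. In this case \eqref{eq:ratio} covers the whole range of lower large deviations.
\end{enumerate}
\end{thm}

Part i) is a Gluskin--Milman inequality for every isotropic convex body of matrices. The condition in ii) holds, for example, if $p\le2$ and $X$ is uniform on an isotropic $\ell_q^N$-ball with fixed $q>1$, taken with respect to any orthonormal basis of $\R^{n\times n}$. Indeed, $\cM_p$ is then $n^{-1/2}$-Lipschitz, so it deviates from its mean by $u\sqrt n$ with probability at most $C\exp(-c(un)^{\min\{q,2\}})$, see \cite{LW,SZ}. For $q=1$, Theorem \ref{thm:main} still applies in full.

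The value $g$ can also be read off from the limiting spectrum, whenever there is one.

\begin{cor}\label{cor:spectrum}
Let $X^{(n)}$ be even, isotropic and log-concave $n\times n$ matrices. Suppose that the mean empirical distribution of the singular values of $X^{(n)}/\sqrt n$ converges weakly to $\varsigma$. Then $\int\log s\dint\varsigma(s)$ is finite, and both $g/\sqrt n$ and, in probability, $\cG(X^{(n)})/\sqrt n$ converge to $\exp\int\log s\dint\varsigma(s)$.
\end{cor}

As an illustration, let $X$ be uniform on the unit ball of the operator norm. It is isotropic up to scaling, which does not affect \eqref{eq:main}. Here $f_v(y)$ is proportional to $(1-|y|^2)_+^{(n-1)/2}$, so $\kappa=2/B(\frac n2,\frac{n+1}2)$ with the beta function $B$, and
$$\Pro\big[|\det X|^{1/n}\le\theta\big]=\sqrt{n/\pi}\;(2\theta)^n\,(1+o(1)),\qquad0<\theta<1/2.$$

Determinants are well understood for independent entries \cite{NV} and for independent rotation invariant columns \cite{HJP,Rouault}. Small ball estimates for independent columns with bounded densities are given in \cite{PP}. In the Gaussian case, \eqref{eq:main} can be derived from the factorization of $|\det X|$ into chi variables, and Cunden and Vivo \cite{CV} pointed out that small determinants are caused by the least singular value. For dependent entries, the closest results we know are the circular law of Adamczak and Chafa\"i \cite{AC} for unconditional log-concave matrices and the large deviation principles at speed $n^2$ for spectral measures in Schatten balls \cite{KPT}. We are not aware of an earlier law of large numbers or large deviation result for the determinant of a general log-concave matrix. We do not obtain sharp asymptotics for the upper tail, and we do not know whether evenness is needed for the full range in Theorem \ref{thm:main} i).

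The proof has three steps. In Section \ref{sec:rep} we integrate over the approximate kernel of $X$, a computation of Kac--Rice type in the spirit of \cite{EKS}. It produces the main term, with an error controlled by negative moments of a regularized determinant. In Section \ref{sec:mom} we show that, for even $X$, these moments agree with the typical value up to a factor $e^{o(n)}$. We write them as Gaussian integrals, as is customary in random matrix theory (see e.g.\ \cite{FK}). The difficulty is that Lipschitz concentration under a log-concave law works only at speed $n$ here, which is exactly the speed of the events we study. We overcome this by a weak Gaussian tilt. Controlling such tilts through the variance of $|x|^2$ is an idea used for small ball estimates by Brazitikos and E.~Milman \cite{BM}. The deep inputs are the recent solutions of the Kannan--Lov\'asz--Simonovits (KLS) and slicing problems. Section \ref{sec:proof} combines the two steps.

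\section{Probabilistic Representation}\label{sec:rep}

From now on $n$ exceeds a sufficiently large absolute constant. We first collect the known results that we use. For an isotropic random vector $\xi$, let $\KL(\xi)$ be the relative entropy of its law with respect to the standard Gaussian measure.

\begin{proposition}\label{prop:facts}
Let $\xi$ be a centred random vector in $\R^d$ with upper semicontinuous log-concave density $h$ and covariance matrix $\Sigma$.
\begin{enumerate}
\item[i)] $\Var F(\xi)\le C\,\E\langle\Sigma\nabla F(\xi),\nabla F(\xi)\rangle$ for locally Lipschitz $F$. If $\Sigma=I$ and $F$ is $1$-Lipschitz, then $\Pro[|F(\xi)-\E F(\xi)|\ge u]\le2e^{-cu}$ for $u>0$.
\item[ii)] $c^d\le h(0)\sqrt{\det\Sigma}\le\max h\cdot\sqrt{\det\Sigma}\le C^d$, and $\E\log(\max h/h(\xi))\le d$.
\item[iii)] If $d=1$ and $\Sigma=1$, then $h\le1$ and $\Pro[\xi\ge0]\ge1/e$.
\item[iv)] If $\Sigma=I$ and $\xi'$ is an independent copy of $\xi$, then $\KL((\xi+\xi')/\sqrt2)\le(1-c)\KL(\xi)$.
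\end{enumerate}
\end{proposition}

Part i) is the KLS theorem of Bizeul, Klartag and Lehec \cite{BKL}, which builds on a criterion of Song and Zhang; see also \cite{BK}. The bound $C^d$ in ii) is the slicing theorem of Klartag and Lehec \cite{KL}. The rest of ii) and iii) is classical, see \cite{BoM,BGVV}. Part iv) is the entropy jump theorem of Ball and Nguyen \cite{BN} combined with i). By ii),
\begin{equation}\label{eq:gorder}
c\sqrt n\le g\le C\sqrt n.
\end{equation}
We also use that marginals and convolutions preserve log-concavity, and that an even log-concave function is maximal at the origin.

For $\delta\ge0$ define the regularized determinant $D_\delta(A):=\det(A^TA+\delta^2I)^{1/2}$. Computing the volume of an ellipsoid in polar coordinates gives
\begin{equation}\label{eq:polar}
\frac1{D_\delta(A)}=\int_{\SSS^{n-1}}\big(|Av|^2+\delta^2\big)^{-n/2}\dint\sigma(v).
\end{equation}
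We fix the parameters
$$\eps:=e^{-3\sqrt n},\qquad r_0:=e\sqrt n\,\eps,\qquad\lambda:=4r_0,\qquad\omega:=e^{-2\sqrt n}.$$
For a continuous function $Y:\R^{n\times n}\to[0,\infty)$ we put
$$Y^-(Z):=\min_{|A|\le r_0}Y\big((1-\lambda)Z+A\big),\qquad Y^+(Z):=\max_{|A|\le r_0}Y\big((1-\lambda)^{-1}Z+A\big).$$
The next proposition represents our target probabilities through the singular matrix $X_0$.

\begin{proposition}\label{prop:rep}
Let $t>0$, $B:=\{A:|\det A|\le tY(A)\}$ and $R:=2\,\E[(\one_BY/D_\eps)(X)]$. Then
\begin{equation}\label{eq:rep}
(1-\omega)\,\kappa\,\E Y^-(X_0)-R\ \le\ \frac{\Pro[X\in B]}t\ \le\ (1+\omega)\,\kappa\,\E Y^+(X_0)+R.
\end{equation}
Furthermore,
\begin{equation}\label{eq:shell}
\kappa\,\E Y^-(X_0)\le4\,\E[(Y/D_\eps)(X)].
\end{equation}
\end{proposition}

\begin{proof}
We start with the local behaviour of $\rho$. By Proposition \ref{prop:facts} ii) and Markov's inequality, the closed convex set $\{\rho\ge e^{-10N}\max\rho\}$ has probability at least $0.9$. By part iii), a half-space $\{\langle\cdot,U\rangle\le1/4\}$ with $|U|=1$ has probability at most $1-1/e+1/4<0.9$. Hence the set contains the centred ball of radius $1/4$. Writing $(1-\lambda)x+A=(1-\lambda)x+\lambda(A/\lambda)$, log-concavity gives
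$$\rho((1-\lambda)x+A)\ge e^{-10N\lambda}\rho(x),\qquad x\in\R^N,\ |A|\le r_0.$$
Let $\underline\varphi(Z)$ and $\overline\varphi(Z)$ denote the infimum and supremum of a function $\varphi$ over the ball of radius $r_0$ around $Z$. The last inequality implies
$$\underline\rho(Z)\ge e^{-10N\lambda}\rho((1-\lambda)^{-1}Z),\qquad\overline\rho(Z)\le e^{10N\lambda}\rho((1-\lambda)Z).$$
Let $\Lambda$ be the measure $\textup dZ\dint\sigma(u)\dint v$ on triples with $u,v\in\SSS^{n-1}$ and $Z\in H_v$. Since $N\lambda=o(\omega)$, a dilation of $Z$ and \eqref{eq:X0} yield
\begin{equation}\label{eq:dilate}
\int\underline\rho\,\underline Y\dint\Lambda\ge(1-\omega)\kappa\,\E Y^-(X_0),\qquad\int\overline\rho\,\overline Y\dint\Lambda\le(1+\omega)\kappa\,\E Y^+(X_0).
\end{equation}

Now decompose $X=Z+yv^T$ with $Z\in H_v$, $y=Xv$, and write $y=ru$. For measurable $\varphi,\chi\ge0$,
\begin{equation}\label{eq:master}
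\E\Big[\varphi(X)\int\frac{\chi(|Xv|)}{|Xv|^n}\dint\sigma(v)\Big]=\int\!\!\int_0^\infty(\rho\varphi)(Z+ruv^T)\,\chi(r)\,\frac{\textup dr}r\dint\Lambda.
\end{equation}
As $Zv=0$, we have $|\det(Z+ruv^T)|=ra$ with $a:=|\det(Z+uv^T)|$. If $r\ge r_0/e=\sqrt n\,\eps$, then $r^{-n}\le2(r^2+\eps^2)^{-n/2}$, so that by \eqref{eq:polar}
\begin{equation}\label{eq:far}
\int\one_{\{|Xv|\ge r_0/e\}}\,|Xv|^{-n}\dint\sigma(v)\le\frac2{D_\eps(X)}.
\end{equation}
Taking $\varphi=Y$ and $\chi=\one_{[r_0/e,r_0]}$ in \eqref{eq:master} gives $\int\underline\rho\,\underline Y\dint\Lambda\le2\,\E[(Y/D_\eps)(X)]$. This proves \eqref{eq:shell}.

Next take $\varphi=\one_B|\det|$ and $\chi=1$. Since $X$ is almost surely invertible, \eqref{eq:polar} with $\delta=0$ gives the exact formula
$$\Pro[X\in B]=\int\!\!\int_0^\infty a\,(\rho\one_B)(Z+ruv^T)\dint r\dint\Lambda.$$
By \eqref{eq:far} and the definition of $B$, the range $r>r_0$ contributes at most $tR$. For $r\le r_0$ the integrand vanishes unless $ra\le t\overline Y(Z)$, so this range contributes at most $t\int\overline\rho\,\overline Y\dint\Lambda$. With \eqref{eq:dilate} we obtain the upper bound in \eqref{eq:rep}.

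For the lower bound we claim that, for every triple $(Z,u,v)$,
$$\int_0^{r_0}a\,(\rho\one_B)(Z+ruv^T)\dint r+t\int_{r_0/e}^{r_0}(\rho Y\one_B)(Z+ruv^T)\,\frac{\textup dr}r\ \ge\ t\,\underline\rho(Z)\underline Y(Z).$$
If $r_0a\ge t\underline Y(Z)$, the first term alone has this size. Otherwise $Z+ruv^T\in B$ for all $r\le r_0$, and the second term has this size. After integration against $\Lambda$, the first term is at most $\Pro[X\in B]$, and the second is at most $tR$ by \eqref{eq:master} and \eqref{eq:far}. Together with \eqref{eq:dilate} this completes the proof.
\end{proof}

In particular, the first negative moment of $D_\eps(X)$ is essentially $\kappa$ in the even case.

\begin{lemma}\label{lem:first}
If $X$ is even, then $\kappa/4\le\E D_\eps(X)^{-1}\le n\kappa$.
\end{lemma}

\begin{proof}
The lower bound is \eqref{eq:shell} with $Y=1$. For the upper bound we use \eqref{eq:polar} and $f_v\le f_v(0)$, and treat the event $|Xv|>n$ separately:
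$$\E D_\eps(X)^{-1}\le n^{-n}+\kappa\int_0^n\frac{r^{n-1}\dint r}{(r^2+\eps^2)^{n/2}}\le n^{-n}+\kappa\big(1+\log(n/\eps)\big).$$
Finally, $n^{-n}\le\kappa$ by \eqref{eq:gorder}.
\end{proof}

\section{Moment Approximation}\label{sec:mom}

To control the error $R$ we need a higher negative moment. We write $\|\cdot\|_4$ for the $L^4$-norm of a random variable.

\begin{proposition}\label{prop:mom}
There is an absolute constant $\beta\in(0,1/4]$ such that the following holds.
\begin{enumerate}
\item[i)] $\|D_\eps(X)^{-1}\|_4\le\kappa\,e^{Cn}$.
\item[ii)] If $X$ is even and $n^{-1/16}\le\eta\le1$, then
$$\|D_\eps(X)^{-1}\|_4\le\kappa\,e^{Cn\eta^\beta}\qquad\text{and}\qquad\big|\E\log D_{\eta\sqrt n}(X)-n\log g\big|\le Cn\eta^\beta.$$
\end{enumerate}
\end{proposition}

We prepare the proof with three lemmas. The first will allow us to raise the regularization from $\eps$ to $\eta\sqrt n$.

\begin{lemma}\label{lem:smooth}
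There is an absolute constant $\beta\in(0,1/4]$ with the following property. Let $h$ be an even log-concave probability density on $\R^d$ with covariance $\Sigma$, let $0<\eta\le1$, and let $\Gamma$ be a centred Gaussian vector with $\Cov\Gamma\le\eta\Sigma$. Then $\E h(\Gamma)\ge h(0)\,e^{-Cd\eta^\beta}$.
\end{lemma}

\begin{proof}
By a linear change of variables we may assume $\Sigma=I$. The function $x\mapsto\E h(\Gamma+x)$ is even and log-concave, so adding an independent vector to $\Gamma$ does not increase $\E h(\Gamma)$. We may therefore assume $\Gamma=\sqrt\eta\,G$ with $G$ standard Gaussian.

Let $m$ be the power of two with $m\le\eta^{-1/2}<2m$, and let $S=m^{-1/2}\sum_{i\le m}\xi_i$, where the $\xi_i$ are independent with density $h$. Proposition \ref{prop:facts} ii) gives $\KL(\xi_1)\le Cd$. Iterating part iv), we get $\KL(S)\le Cd\,m^{-\alpha}$ for an absolute $\alpha\in(0,1/2]$. Put $b=\sqrt{\eta m}\le\eta^{1/4}$. Then $\sqrt\eta\,S$ is the convex combination of $0,\xi_1,\dots,\xi_m$ with weights $1-b,b/m,\dots,b/m$. Log-concavity and Proposition \ref{prop:facts} ii) yield $\E\log h(\sqrt\eta\,S)\ge\log h(0)-bd$. By the Gibbs variational inequality,
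$$\log\E h(\sqrt\eta\,G)\ge\E\log h(\sqrt\eta\,S)-\KL(S)\ge\log h(0)-Cd\,\eta^{\alpha/2}.$$
We take $\beta=\alpha/2$.
\end{proof}

For the next two lemmas $X$ is even, and $\mu$ denotes its law. The following estimate says that an even log-concave perturbation of $\mu$ can have large variance in only few directions.

\begin{lemma}\label{lem:cov}
Let $\nu$ be an even log-concave probability measure on $\R^N$ with $\nu\le e^m\mu$ for some $m\ge0$. Suppose that its covariance matrix satisfies $\Sigma\le t^{-1}I$ for some $t>0$. Then
$$\Var_\nu|x|^2\le C\big(N+m\,t^{-3/2}\big).$$
\end{lemma}

\begin{proof}
Let $\ell_1\ge\dots\ge\ell_N$ be the eigenvalues of $\Sigma$. We first show that
\begin{equation}\label{eq:eig}
\sqrt{\ell_k}\le C(1+m/k),\qquad1\le k\le N.
\end{equation}
Let $h_\nu$ and $h_\mu$ be the marginal densities on the span of the first $k$ eigenvectors. The symmetric convex body $K=\{h_\mu\ge e^{-k}h_\mu(0)\}$ satisfies $h_\mu(0)\vol_k(K)\le e^k$, so $\vol_k(K)\le C^k$ by Proposition \ref{prop:facts} ii). Outside $K$, log-concavity gives $h_\mu(x)\le h_\mu(0)e^{-k\|x\|_K}$. For $s=6+2m/k$ it follows that
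$$\int_{(sK)^c}h_\mu\le e^{-ks/2}h_\mu(0)\int e^{-k\|x\|_K/2}\dint x=e^{-ks/2}h_\mu(0)\vol_k(K)\,k!\Big(\frac2k\Big)^k\le\frac{e^{-m}}2.$$
Hence $h_\nu$ has mass at least $1/2$ on $sK$. On the other hand, $h_\nu\le(C/\sqrt{\ell_k})^k$ by Proposition \ref{prop:facts} ii). Thus $1/2\le(Cs/\sqrt{\ell_k})^k$, which is \eqref{eq:eig}. Since $\nu$ is centred, Proposition \ref{prop:facts} i) now gives
\[
\Var_\nu|x|^2\le C\sum_{k=1}^N\ell_k^2\le CN+C\int_0^\infty\min\{t^{-2},m^4z^{-4}\}\dint z\le C\big(N+m\,t^{-3/2}\big).\qedhere
\]
\end{proof}

Let $t_0:=n^{-3/4}$, and let $\widetilde X$ have density proportional to $e^{-t_0|x|^2}\rho(x)$. This tilt is strong enough to give concentration beyond speed $n$. The next lemma shows that it is also weak enough to preserve the quantities we need. We use the Brascamp--Lieb and Bakry--\'Emery inequalities in the following form, see \cite{BGL}. If $A$ is positive definite, the probability measure proportional to $e^{-\langle Ax,x\rangle}\mu$ has covariance at most $(2A)^{-1}$. If $A=tI$ and $F$ is $L$-Lipschitz, then under this measure
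\begin{equation}\label{eq:BE}
\Var F\le\frac{L^2}{2t},\qquad\log\E e^{F-\E F}\le\frac{L^2}{4t}.
\end{equation}

\begin{lemma}\label{lem:tilt}
Let $X$ be even.
\begin{enumerate}
\item[i)] If $Q$ is a positive semidefinite operator on $\R^N$ of rank at most $4n$ and norm at most $n^{1/4}$, then
$$\big|\log\E e^{-\langle QX,X\rangle}-\log\E e^{-\langle Q\widetilde X,\widetilde X\rangle}\big|\le Cn^{15/16}\log n.$$
\item[ii)] If $F$ is $L$-Lipschitz, then $|\E F(\widetilde X)-\E F(X)|\le CLn^{13/16}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $0\le s\le1$ and $0\le t\le t_0$ let
$$\Phi(s,t):=\log\E e^{-s\langle QX,X\rangle-t|X|^2},\qquad\nu_{s,t}:=e^{-s\langle Qx,x\rangle-t|x|^2-\Phi(s,t)}\mu.$$
The measure $\nu_{s,t}$ is even and log-concave. By Jensen's inequality, $\nu_{s,t}\le e^m\mu$ with $m=s\tr Q+tN\le5n^{5/4}$. For $t>0$ its covariance satisfies $\Sigma\le(2tI+2sQ)^{-1}$. Lemma \ref{lem:cov} therefore gives
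$$\Var_{\nu_{s,t}}|x|^2\le Cn^{5/4}t^{-3/2}.$$
The operator $Q^{1/2}\Sigma Q^{1/2}$ has rank at most $4n$ and norm at most $(s+t/n)^{-1}$. By Proposition \ref{prop:facts} i),
$$\Var_{\nu_{s,t}}\langle Qx,x\rangle\le C\tr(Q\Sigma Q\Sigma)\le Cn\,(s+t/n)^{-2}.$$
Now $\partial_s\partial_t\Phi$ is the covariance of these two functions under $\nu_{s,t}$. As $\Phi$ is continuous on the closed rectangle and $\Phi(0,0)=0$, the left-hand side in i) equals
$$|\Phi(1,t_0)-\Phi(0,t_0)-\Phi(1,0)|\le Cn^{9/8}\int_0^{t_0}\!\!\int_0^1\frac{\textup ds\dint t}{t^{3/4}(s+t/n)}\le Cn^{9/8}t_0^{1/4}\log n.$$
This proves i). For $s=0$ we have $m=tN$, so Lemma \ref{lem:cov} gives $\Var_{\nu_{0,t}}|x|^2\le CNt^{-1/2}$. With \eqref{eq:BE},
$$\Big|\frac{\textup d}{\textup dt}\int F\dint\nu_{0,t}\Big|=\big|\Cov_{\nu_{0,t}}(F,|x|^2)\big|\le CLn\,t^{-3/4}.$$
Integration over $(0,t_0)$ proves ii).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:mom}]
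For $\delta>0$ we have the Gaussian integral
\begin{equation}\label{eq:gauss}
D_\delta(A)^{-4}=\int_{\R^{n\times4}}e^{-\pi|AW|^2-\pi\delta^2|W|^2}\dint W.
\end{equation}
Put $\Psi(W):=\E e^{-\pi|XW|^2}$. Then $\Psi(W)=h(0)$, where $h$ is the log-concave density of $XW+\xi$, and $\xi$ is independent of $X$ with density $e^{-\pi|\cdot|^2}$ on $\R^{n\times4}$. The rows of $XW+\xi$ are uncorrelated, each with covariance $W^TW+I/(2\pi)$.

For $0<a\le2\pi$ let $J_a(W):=\det(I+aW^TW)$ and $W_a:=W(I+aW^TW)^{-1/2}$. The map $W\mapsto W_a$ is a bijection onto $\mathcal W_a:=\{W:\|W\|_{\mathrm{op}}^2<1/a\}$. It keeps the singular vectors and replaces each singular value $w_i$ by $w_i(1+aw_i^2)^{-1/2}$. In singular value coordinates, Lebesgue measure has density proportional to $\prod_iw_i^{n-4}\prod_{i<j}|w_i^2-w_j^2|$. So the Jacobian of the map is $J_a^{-(n-4)/2-3-3/2}=J_a^{-(n+5)/2}$. Since $J_a(W)^{5/2}e^{-\pi\eps^2|W|^2}\le C\eps^{-20}$, every measurable $\varphi\ge0$ satisfies
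\begin{equation}\label{eq:subst}
\int J_a(W)^{-n/2}\varphi(W_a)\,e^{-\pi\eps^2|W|^2}\dint W\le e^{C\sqrt n}\int_{\mathcal W_a}\varphi(W)\dint W.
\end{equation}

To prove i), note that $\Psi(W)\le C^nJ_{2\pi}(W)^{-n/2}$ by Proposition \ref{prop:facts} ii). The set $\mathcal W_{2\pi}$ lies in a product of four unit balls of $\R^n$. So \eqref{eq:gauss} and \eqref{eq:subst} give $\E D_\eps(X)^{-4}\le(C/\sqrt n)^{4n}$, and i) follows from \eqref{eq:gorder}.

Now let $X$ be even, and put $a=2\pi\eta$ and $\delta=\eta\sqrt n$. We apply Lemma \ref{lem:smooth} with $\Gamma=\sqrt\eta\,GW$, where $G$ is an independent standard Gaussian $n\times n$ matrix. Evaluating the Gaussian expectation row by row, we find
$$\Psi(W)\le e^{Cn\eta^\beta}\,\E e^{-\pi|XW-\sqrt\eta\,GW|^2}=e^{Cn\eta^\beta}J_a(W)^{-n/2}\,\Psi(W_a).$$
Observe that $n\eta^\beta\ge n^{63/64}$, which will absorb all further errors. By \eqref{eq:gauss} and \eqref{eq:subst},
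$$\E D_\eps(X)^{-4}\le e^{Cn\eta^\beta}\int_{\mathcal W_a}\Psi(W)\dint W.$$
For $W\in\mathcal W_a$, the quadratic form $x\mapsto\pi|xW|^2$ has rank at most $4n$ and norm at most $1/(2\eta)\le n^{1/4}$. Moreover, $\pi\delta^2|W|^2\le2n\eta$. Lemma \ref{lem:tilt} i) and \eqref{eq:gauss} thus give
$$\E D_\eps(X)^{-4}\le e^{Cn\eta^\beta}\int_{\mathcal W_a}\E e^{-\pi|\widetilde XW|^2-\pi\delta^2|W|^2}\dint W\le e^{Cn\eta^\beta}\,\E D_\delta(\widetilde X)^{-4}.$$
The gradient of $\log D_\delta$ at $A$ is $A(A^TA+\delta^2I)^{-1}$, whence
\begin{equation}\label{eq:lip}
|\nabla\log D_\delta|\le\frac{\sqrt n}{2\delta}=\frac1{2\eta}.
\end{equation}
By \eqref{eq:BE} and Lemma \ref{lem:tilt} ii),
$$\log\E D_\delta(\widetilde X)^{-4}\le-4\,\E\log D_\delta(\widetilde X)+n^{3/4}\eta^{-2}\le-4\,\E\log D_\delta(X)+Cn^{7/8}.$$
We combine these estimates with Lemma \ref{lem:first}, the bound $D_\delta\ge D_\eps$ and Jensen's inequality:
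\begin{align*}
\log(\kappa/4)\le\log\|D_\eps(X)^{-1}\|_4&\le-\E\log D_\delta(X)+Cn\eta^\beta\\
&\le\log\E D_\eps(X)^{-1}+Cn\eta^\beta\le\log(n\kappa)+Cn\eta^\beta.
\end{align*}
As $\log\kappa=-n\log g$, both assertions in ii) follow.
\end{proof}

\section{Proof of Main Results}\label{sec:proof}

Set $\gamma:=\beta/32$. Let $\Delta:=Cn^{1-2\gamma}$ if $X$ is even and $\Delta:=Cn$ otherwise. Proposition \ref{prop:mom}, with $\eta=n^{-1/16}$ in the even case, states that
\begin{equation}\label{eq:Delta}
\|D_\eps(X)^{-1}\|_4\le\kappa\,e^\Delta.
\end{equation}
Both sharp estimates will follow from the next lemma.

\begin{lemma}\label{lem:close}
In the setting of Proposition \ref{prop:rep}, suppose that $\kappa\,\E Y^\pm(X_0)=\kappa_Y(1+O(\omega))$ for some $\kappa_Y>0$, and that
$$\zeta:=\frac{t\,\kappa^2e^{2\Delta}\,\|Y(X)\|_4^2}{\kappa_Y}\le\omega^2.$$
Then $\Pro[|\det X|\le tY(X)]=t\kappa_Y(1+O(\omega))$.
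\end{lemma}

\begin{proof}
Write the probability as $x\,t\kappa_Y$. By H\"older's inequality and \eqref{eq:Delta},
$$R\le2\sqrt{x\,t\kappa_Y}\;\|Y(X)\|_4\,\kappa e^\Delta=2\kappa_Y\sqrt{x\zeta}\le\kappa_Y\,\omega\,(1+x).$$
So \eqref{eq:rep} gives $|x-1|\le C\omega+\omega(1+x)$, and therefore $x=1+O(\omega)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $Y=1$, $\kappa_Y=\kappa$ and $t=(\theta g)^n=\theta^n/\kappa$. Then $\zeta=\theta^ne^{2\Delta}$. If $X$ is even and $\theta\le1-n^{-\gamma}$, we have $\zeta\le\exp(-n^{1-\gamma}+Cn^{1-2\gamma})\le\omega^2$. In general, $\zeta\le\omega^2$ holds for $\theta\le c$. Lemma \ref{lem:close} proves i) and iii).

For ii), let $\vartheta=\theta-1\in[n^{-\gamma},1]$. Choose $\eta=c\vartheta^{1/\beta}$ with $c$ so small that the error $Cn\eta^\beta$ in Proposition \ref{prop:mom} ii) is at most $n\vartheta/4$. This choice is admissible, since $\eta\ge cn^{-1/32}$. We have $|\det X|\le D_{\eta\sqrt n}(X)$ and $\log\theta\ge\vartheta/2$. Hence $\cG(X)\ge\theta g$ implies
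$$\log D_{\eta\sqrt n}(X)-\E\log D_{\eta\sqrt n}(X)\ge n\vartheta/4.$$
By \eqref{eq:lip} and Proposition \ref{prop:facts} i), this has probability at most $2\exp(-c\vartheta^{1+1/\beta}n)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ratio}]
Write $\cM=\cM_p$. This is a norm with $\cM\le|\cdot|$. Put $m_0:=(\E\cM(X_0)^n)^{1/n}$, which is finite because $\rho$ decays exponentially. Then $\kappa_p=\kappa m_0^n$. We first bound $m_0$ from below.

The AGM inequality gives $D_\eps^{1/n}\le1+\cM$. By \eqref{eq:Delta} and \eqref{eq:gorder},
\begin{equation}\label{eq:Mminus}
M_-\ge g\,e^{-\Delta/n}\ge c\sqrt n.
\end{equation}
Apply \eqref{eq:shell} to $Y=(1+\cM)^{-n}$, for which $Y^-\ge(2+\cM)^{-n}$. With the inequalities of Jensen and H\"older we obtain
$$\kappa\,(2+m_0)^{-n}\le\kappa\,\E Y^-(X_0)\le4\,M_-^{-n}\,\kappa e^\Delta.$$
In view of \eqref{eq:Mminus} and $\sqrt n\le\Delta\le Cn$, it follows that
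\begin{equation}\label{eq:m0}
m_0\ge M_-\,e^{-C\Delta/n}\ge1.
\end{equation}

Now take $Y=\cM^n$ and $t=\theta^n$. We have
$$(1-\lambda)\cM-r_0\le(Y^\pm)^{1/n}\le(1-\lambda)^{-1}\cM+r_0.$$
Minkowski's inequality and $m_0\ge1$ give $(\E Y^\pm(X_0))^{1/n}=m_0(1+O(r_0))$. As $nr_0\le\omega$, the first hypothesis of Lemma \ref{lem:close} holds with $\kappa_Y=\kappa_p$. By \eqref{eq:m0},
$$\zeta\le\frac{\theta^n\kappa\,e^{2\Delta}M_+^{2n}}{m_0^n}\le\Big(\frac\theta{\theta_p}\Big)^ne^{C\Delta}.$$
This is at most $\omega^2$ in both stated ranges of $\theta$, which proves \eqref{eq:ratio}.

If $p\le2$, then $\cM(X)\le|X|/\sqrt n$, and Proposition \ref{prop:facts} i) gives $(\E|X|^{4n})^{1/(4n)}\le Cn$. Thus $M_+\le C\sqrt n$, and $\theta_p\ge c$ by \eqref{eq:gorder} and \eqref{eq:Mminus}. So \eqref{eq:ratio} holds for all $\theta$ up to an absolute constant $c_1>0$. Evaluating it at $c_1$ shows that $\kappa_p\le C^n$, while $\kappa_p=(m_0/g)^n\ge c^n$ by \eqref{eq:Mminus} and \eqref{eq:m0}. This proves i) for $\theta\le c_1$. For $c_1\le\theta\le1$, the upper bound is trivial once $C\ge1/c_1$, and the lower bound follows by monotonicity.

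Finally, by Markov's inequality, $M_-/b\le1+\cM(X)\le bM_+$ with probability at least $1-2b^{-4n}$ for every $b>1$. If $M_+/M_-\to1$, then $\cM(X)/M_+\to1$ in probability, because $M_-\to\infty$. Theorem \ref{thm:main} gives $\cG(X)/g\to1$ in probability, and ii) follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:spectrum}]
Let $\varsigma_n$ be the mean empirical distribution in question, and fix $\eta\in(0,1]$. For large $n$, Proposition \ref{prop:mom} ii) says that
$$\Big|\log\frac g{\sqrt n}-\frac12\int\log(s^2+\eta^2)\dint\varsigma_n(s)\Big|\le C\eta^\beta.$$
Every $\varsigma_n$ has second moment one, so the integrals converge to the corresponding integral against $\varsigma$. Letting first $n\to\infty$ and then $\eta\to0$, monotone convergence gives $\log(g/\sqrt n)\to\int\log s\dint\varsigma(s)$. The limit is finite by \eqref{eq:gorder}. The statement about $\cG(X^{(n)})$ now follows from Theorem \ref{thm:main}.
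\end{proof}

\end{document}
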